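# Private Algorithms Can Learn Their Predictions for Free

Claude

*Autonomous unpublished manuscript*

## Abstract

A learning-augmented private algorithm is accurate when it has a good prior, and a natural source of priors is earlier sensitive data. Existing guarantees for learning quantile priors from such data take privacy budget away from the release. We show that none has to be taken. One can run an $\varepsilon$-DP multiple quantile algorithm at its full budget on each of $T$ datasets, learn its priors from the past datasets with regret $\mathrm{polylog}(NT)$ against any $N$ predictors, and keep the whole sequence of releases and priors $\varepsilon$-DP. The reason is that the exponential mechanism exhausts its budget only on outcomes at the edge of its output distribution, and the remainder can be passed to a learner through a secret coin flip.

We then determine the price of learning for general exponential mechanisms. At total privacy $(1+\gamma)\varepsilon$, and for large enough $N$ and $T$, the minimax regret is $\min\{s,\kappa,1/\gamma\}$ up to polylogarithmic factors. Here $s$ is a combinatorial parameter of the problem, equal to two for quantiles, and $\kappa$ measures how much the predictors can disagree. By contrast, methods that learn only from past releases have regret $\Omega(\sqrt T)$, even for the median.

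## 1 Introduction

The error of a differentially private (DP) statistic depends on what is known before the data is seen. Khodak et al. (2023) made this precise for quantiles: on a dataset $x$, the exponential mechanism with prior $\mu$ has error about $U_x(\mu)/\varepsilon$, where $U_x$ measures the quality of the prior. In their *sequential release* setting, datasets $x_1,\dots,x_T$ arrive one at a time, and one would like to learn each prior $\mu_t$ from the past. Since the past is sensitive, this appears to require a choice between two approaches.

The first reserves a fraction $\gamma$ of the budget for a private online learner. This inflates the error guarantee in *every* round, adding a term of order $\gamma\sum_tU_{x_t}$ to the regret. Even a learner with regret $1/\gamma$ then leaves an excess of order $\sqrt T$ after tuning $\gamma$.

The second learns only from the values already released. This costs no privacy and worked best in the experiments of Khodak et al., but it came without a guarantee. They asked how to narrow the gap to non-private learning.

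We show that a learner can read the past data and still cost nothing. Our contributions are:

1. **A refund theorem.** A quantile release algorithm can be combined with any sufficiently private online learner without increasing $\varepsilon$, and the learner's regret grows by only a constant factor (Theorem 3.1). This holds even though the usual privacy analysis of the exponential mechanism is tight.
2. **Free sequential release.** For any number of quantiles and any $N$ predictors, regret $\mathrm{polylog}(NT)$ is achievable at no privacy cost and with no boundedness or distributional assumption (Theorem 5.1). This covers linear models with Cauchy priors, whose losses are non-convex.
3. **The price of learning in general.** For arbitrary exponential mechanisms we prove upper and lower bounds that match up to polylogarithmic factors (Theorems 4.2 and 4.3). Learning is free for simple problems and for robust predictors, but not in general.
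4. **A separation.** Every method that sees only past releases has regret $\Omega(\min\{\varepsilon T,\sqrt T\})$ (Theorem 4.4).

## 2 Related work

The closest work is Khodak et al. (2023), who learn priors using DP-FTRL (Kairouz et al., 2021) with a separate budget $(\varepsilon',\delta')$. Their regret is $\tilde O(\sqrt T)$ for Laplace priors and robust histograms, and $\tilde O(T^{3/4})$ for all histograms. Learning across tasks from private outputs also appears in Li et al. (2020). Work on the error of a single release (Kaplan et al., 2022; Imola et al., 2025) is complementary to ours.

For private prediction from experts on fixed sequences, the best known regret bounds are $\tilde O(\sqrt T+1/\varepsilon)$ (Asi et al., 2026) and the small-loss bound of Li & Ye (2026). These learners have a budget of their own. We use a private learner for the logarithmic loss as a subroutine. Its design follows Asi et al. (2026): select a few experts using random thresholds and the sparse vector technique, then track them with private counters. It also uses the perturbation argument of Kalai & Vempala (2005), the equal-marginals argument of Agarwal & Singh (2017), and repeated improvement of a baseline as in Peng & Zhang (2023). Our subject is when such a learner can be run without paying for it.

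Ding et al. (2020) showed that the exponential mechanism can release one particular statistic, a noisy gap, at no extra cost. Ex-post privacy (Ligett et al., 2017) tracks a privacy loss that depends on the public output. The savings we use also depend on the data, so they cannot be announced, and we spend them through a form of amplification by subsampling (Kasiviswanathan et al., 2011). Our parameter $s$ is modeled on the star number of active learning (Hanneke & Yang, 2015), and the block structure of our lower bound resembles apple tasting (Helmbold et al., 2000).

## 3 Refunding a private algorithm

An algorithm is $\varepsilon$-DP if the probability of every event changes by a factor of at most $e^\varepsilon$ between neighboring inputs. Throughout, $\varepsilon\le1$ and $N,T\ge2$.

### 3.1 Problem formulation

A *selection problem* consists of datasets with a symmetric neighbor relation $\sim$, a space of outcomes, and losses $\ell_x(o)\ge0$ with $|\ell_x-\ell_{x'}|\le1$ whenever $x\sim x'$. Given a prior $\mu$, the exponential mechanism (EM) of McSherry & Talwar (2007) samples from

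$$p_x(do)=\frac{e^{-\varepsilon\ell_x(o)/2}\mu(do)}{\Psi_x(\mu)},\qquad \Psi_x(\mu)=\int e^{-\varepsilon\ell_x/2}\,d\mu .$$

The quality of the prior is $U_x(\mu)=-\log\Psi_x(\mu)$. It controls the error, since

$$\mathbb E_{p_x}\ell_x=\tfrac2\varepsilon\big(U_x(\mu)-\mathrm{KL}(p_x\|\mu)\big)\le\tfrac2\varepsilon U_x(\mu).\tag{1}$$

The mechanism is $\varepsilon$-DP because, for $x\sim x'$,

$$\frac{dp_x}{dp_{x'}}(o)=\frac{e^{h(o)}}{\mathbb E_{p_{x'}}e^h},\qquad h=\tfrac\varepsilon2(1+\ell_{x'}-\ell_x)\in[0,\varepsilon].\tag{2}$$

For the quantile $q$ of $x\in\mathbb R^n$, the outcomes are real numbers and the loss is

$$\mathrm{Gap}_q(x,o)=\big|\,|\{i:x_i<o\}|-\lfloor qn\rfloor\,\big|.$$

Neighbors may differ by adding, removing or replacing an entry. For other problems we assume that the datasets or the outcomes are countable, only to avoid questions of measurability.

Multiple quantile algorithms make several calls to EM, so we use the following notion.

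**Definition 3.1.** A release algorithm $\mathcal A(x,\mu)$ **opens with EM** if it first draws $o$ from EM, with a budget $\varepsilon_1\le\varepsilon$ and a prior determined by the prediction $\mu$, and then runs a procedure that is $(\varepsilon-\varepsilon_1)$-DP for every $(\mu,o)$.

In sequential release, the datasets $x_1,\dots,x_T$ are arbitrary but fixed in advance. Two sequences are neighbors if they differ in one round, where their datasets are neighbors. There are $N$ *predictors*, and predictor $j$ proposes the prediction $\pi_{t,j}$ at the start of round $t$. These proposals are public and also fixed in advance; for example, they may be functions of public features.

**Definition 3.2.** A **scheme** chooses $\mu_t$ using anything from before round $t$, including the datasets, and releases $\mathcal A(x_t,\mu_t)$ at the full budget $\varepsilon$. Its **regret** is

$$\max_{j\le N}\ \mathbb E\sum_{t=1}^T\big(U_{x_t}(\mu_t)-U_{x_t}(\pi_{t,j})\big).$$

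It has **overhead** $\gamma$ if its sequence of releases is $(1+\gamma)\varepsilon$-DP, and it is **free** if $\gamma=0$.

Our schemes keep their privacy guarantee when the predictions $\mu_t$ are published too. Our lower bounds hold even when they are kept secret.

### 3.2 Warm-up: The unused budget of one quantile

The bound $e^\varepsilon$ on (2) cannot be improved for quantiles. Take $q=1/2$, the uniform prior on $[0,1]$, $x=(1-\eta,1)$ and $x'=(0,1-\eta)$. On $(1-\eta,1]$ the ratio tends to $e^\varepsilon$ as $\eta\to0$. Composition therefore leaves nothing for a learner.

In this example the costly outcomes lie in the extreme tail of the output distribution. This is always the case. Define the *depth* of $o$ under a distribution $p$ by

$$D_p(o)=\min\{p((-\infty,o]),\,p([o,\infty))\}.\tag{3}$$

If changing one entry lowers the gap at $o$, then on one whole side of $o$ the gap does not rise. This enlarges the denominator of (2) and gives (c.f. Lemma A.2)

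$$\log\frac{dp_x}{dp_{x'}}(o)\le\varepsilon-\frac\varepsilon2D_{p_{x'}}(o).\tag{4}$$

A draw from $p$ has expected depth at least $1/4$. So a typical outcome leaves a constant fraction of the budget unused, whatever the prior and the data.

There are two obstacles to spending it. The depth is itself sensitive. It also depends on the learner's own prediction, whereas private learners need their inputs to be fixed in advance. Both are resolved by showing the dataset to the learner with probability proportional to the depth, and keeping the coin secret.

### 3.3 Refunds for general exponential mechanisms

**Definition 3.3.** Outcomes $o_1,\dots,o_k$ form a **star** if for each $i$ there are neighbors $y\sim y'$ with $\ell_y(o_i)<\ell_{y'}(o_i)$ and $\ell_y(o_j)>\ell_{y'}(o_j)$ for all $j\ne i$. The **star number** $s\ge1$ of a problem is the largest size of a star.

Quantiles have $s=2$. Decision stumps on $d$ features, with the number of mistakes as the loss, have $s\le4d$: of three stumps with the same feature and orientation, the middle one never disagrees with both others.

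For problems other than quantiles, define

$$D_p(o)=\inf\{\,p(\ell_y\le\ell_{y'}) : y\sim y',\ \ell_y(o)<\ell_{y'}(o)\,\},\qquad\inf\emptyset=1.\tag{5}$$

In both cases $\mathbb E_pD_p\ge1/(4s)$ (c.f. Lemma A.1).

A *learner* is a randomized online algorithm that outputs a prediction before each round and afterwards reads either a dataset or a blank $\perp$. We take its possible outputs to be countable, which can be arranged by rounding.

**Definition 3.4.** A learner is **refundable** if, on fixed input sequences, the probability of each output sequence changes by a factor of at most

- $e^{\pm\varepsilon_1/50}$ when one dataset is replaced by a neighbor, and
- $e^{\pm1/50}$ when one dataset is replaced by $\perp$.

In particular, any learner that is $(\varepsilon_1/50)$-DP with respect to arbitrary changes of one input is refundable. The scheme `Refund` does the following in round $t$:

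1. Obtain $\mu_t$ from the learner and release $\mathcal A(x_t,\mu_t)$. Let $o_t$ be the opening draw and $p$ its distribution.
2. Flip a secret coin with heads probability $D_p(o_t)/(4s\,\mathbb E_pD_p)$.
3. Give the learner $x_t$ on heads and $\perp$ on tails.

**Theorem 3.1** (proof in Appendix A). *Suppose $\mathcal A$ opens with EM on a problem of star number at most $s<\infty$, and the learner is refundable.*

1. *The sequence of all releases and predictions of `Refund` is $\varepsilon$-DP.*
2. *Suppose that on every fixed input sequence the learner has expected regret at most $R$ over the non-blank rounds, for some choice of losses. Then `Refund` has expected regret at most $4sR$ for those losses.*

## 4 The price of learning predictions

### 4.1 Learning at a polylogarithmic rate

The function $e^{-U_x}$ is linear in the prior for one call to EM, and it is concave for multiple quantiles. Without privacy, Bayesian averaging of the predictors therefore has regret at most $\log N$. Appendix D constructs a private substitute, and Theorem 3.1 makes it free.

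**Theorem 4.1** (proof in Appendix B.1). *Suppose $\mathcal A$ opens with EM on a problem of star number at most $s$. Let $U_x$ be any finite quality measure on a convex set of predictions such that $e^{-U_x}$ is concave and $|U_x-U_{x'}|\le\varepsilon_1/2$ for $x\sim x'$. Then there is a free scheme with regret $O(s\log^4(NT)\log^2T)$.*

Each round of the learner takes $N$ evaluations of $U_{x_t}$ and $\tilde O(N)$ further operations.

### 4.2 Robustness and overhead

A second source of unused budget is available for every selection problem.

**Definition 4.1.** The predictors have **spread** at most $\kappa\in[1,\infty]$ if $\kappa=\infty$, or if for all $t,j,k$ there is $c>0$ with $c\,\pi_{t,k}\le\pi_{t,j}\le\kappa c\,\pi_{t,k}$.

Khodak et al. make a prior $\mu$ robust by replacing it with $(1-\lambda)\mu+\lambda\rho$ for a trusted prior $\rho$. If every $\mu\le M\rho$, these mixtures have spread at most $(M/\lambda)^2$. So the step that protects against bad predictions also pays for learning good ones.

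**Theorem 4.2** (proof in Appendix B.2). *Let $\mathcal A$ be EM on a problem of star number at most $s\le\infty$, and let the predictors have spread at most $\kappa$. For every $\gamma\in[0,1]$ there is a scheme with overhead $\gamma$ and regret*

$$O\big(\min\{s,\kappa,1/\gamma\}\cdot\log^4(NT)\log^2T\big).$$

### 4.3 Lower bounds

The dependence on all three parameters is optimal.

**Theorem 4.3** (proof in Appendix B.3). *Suppose $M=\min\{s,\kappa,1/\gamma,N,\sqrt T\}$ exceeds an absolute constant. There are an approval voting problem of star number at most $s$ and $N$ predictors of spread at most $\kappa$ such that every scheme for EM with overhead $\gamma$ has regret $\Omega(M)$ on some sequence.*

The scheme here may use arbitrary priors and may inspect individual past ballots. Taking $\gamma=0$ shows that for unrestricted problems a free scheme can be forced to have regret $\Omega(\sqrt T)$ with $N=\lceil\sqrt T\rceil$ predictors. Free learning for quantiles thus relies on their structure.

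Access to the past data is also necessary.

**Theorem 4.4** (proof in Appendix B.4). *Let $\mathcal A$ be EM for the median. There are two fixed priors such that every scheme that chooses $\mu_t$ from the past releases and its own randomness has regret $\Omega(\min\{\varepsilon T,\sqrt T\})$ on some sequence.*

This applies to the `PubProx` and `PubPrev` methods of Khodak et al. Against the same two priors, Theorem 4.1 gives regret $\mathrm{polylog}(T)$ with the same $\varepsilon$.

## 5 Applications

### 5.1 Sequential release of multiple quantiles

We use the $K$-ary, edge-based variant of `ApproximateQuantiles` (Kaplan et al., 2022) from Theorem 3.3 of Khodak et al. (2023), with the neighbor relation of that result. It takes one prior $\mu^{(i)}$ for each quantile $q_i$ and calls EM once per quantile, with budget $\varepsilon_i$. Its first call uses the whole dataset and has the largest budget. Its privacy follows by composition, so it opens with EM. Its guarantee is that, with probability at least $1-\beta$,

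$$\mathrm{Gap}_{\max}\le\frac{C_m}\varepsilon\Big(U_x(\mu)+\log\frac1\beta\Big),\qquad U_x(\mu)=\log\sum_{i=1}^m\Big(\int e^{-\varepsilon_i\mathrm{Gap}_{q_i}(x,\cdot)/2}\,d\mu^{(i)}\Big)^{-1},\tag{6}$$

where $\mathrm{Gap}_{\max}$ is the largest of the $m$ gaps and $C_m=O(e^{2\sqrt{\log2\,\log(m+1)}})$.

**Theorem 5.1** (proof in Appendix C). *For any $m$ quantiles and any $N$ predictors there is a free scheme with regret $O(\log^4(NT)\log^2T)$ for the measure (6). Hence it is $\varepsilon$-DP and, on every sequence of datasets,*

$$\sum_{t=1}^T\mathbb E\,\mathrm{Gap}_{\max,t}\le\frac{C_m}\varepsilon\Big(\min_j\sum_{t=1}^T\big(U_{x_t}(\pi_{t,j})+1\big)+O(\log^4(NT)\log^2T)\Big).$$

*For one quantile released by EM, $C_m$ can be replaced by $2$ and the $+1$ omitted.*

The first term is the expected-error guarantee of an analyst who is told the best predictor in advance and spends all of $\varepsilon$ on the release.

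### 5.2 Histograms and location-scale models

**Corollary 5.1.** *There is a free scheme for $m$ quantiles with regret $\tilde O((md)^4)$ against each of these classes:*

1. *all $m$-tuples of priors that are piecewise constant on $d$ fixed bounded cells;*
2. *all Laplace or Cauchy priors with locations $\langle w_i,f_t\rangle$ and scales $\sigma_i$, where $w_i\in[-B,B]^d$, $\sigma_i\in[\sigma_{\min},\sigma_{\max}]$, and $f_t\in[-1,1]^d$ are public features.*

*Here $\tilde O$ hides powers of $\log(2+dT(B+\sigma_{\max})/\sigma_{\min})$, or of $\log(dT)$ in the first case.*

The earlier bounds grow as $T^{3/4}$ for the first class and as $\sqrt T/\sigma_{\min}$ for Laplace priors (Khodak et al., 2023, Corollary B.3 and Theorem 5.3). Both need an extra $(\varepsilon',\delta')$. The second also needs bounded data and uses a looser surrogate for $U_x$.

Our dependence on $m$ and $d$ is worse, and our running time is exponential in $md$. When efficiency matters more, Theorem 3.1 also removes the privacy cost of gradient methods.

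**Corollary 5.2.** *Let the predictions be parameterized by a closed convex set $\Theta\subset\mathbb R^d$ of diameter $B$. Suppose each dataset defines a convex loss on $\Theta$ with subgradients of $\ell_1$-norm at most $G$. Then there is a free scheme for $m$ quantiles with regret $O(BG\sqrt{dT}/\varepsilon_1)$ for these losses, using at most one subgradient and one projection per round.*

This covers the convex Laplace model of Khodak et al. under their boundedness assumptions. For atomless priors the coin has bias $D_p(o_t)/2$, which can be computed from the interval weights that EM already uses.

## 6 Conclusion

Priors for private quantile release can be learned from sensitive data at a polylogarithmic rate without raising $\varepsilon$. For general exponential mechanisms, the worst-case price is set by the star number, the spread of the predictors and the overhead allowed.

Our regret bounds hold in expectation and for sequences fixed in advance. "Free" refers to the pure DP parameter, and we make no such claim for concentrated DP. The constants and logarithmic exponents are large, and we have not run experiments. It remains open to characterize free learnability for each individual problem, rather than in the worst case over problems with a given star number.

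## A Section 3 details

### A.1 Depth

**Lemma A.1.** *The depths (3), with $s=2$, and (5) take values in $[0,1]$ and satisfy:*

1. *If $x\sim x'$ and $\ell_x(o)<\ell_{x'}(o)$, then $p(\ell_x\le\ell_{x'})\ge D_p(o)$.*
2. *If $p\le cp'$, then $D_p\le cD_{p'}$.*
3. *$\mathbb E_pD_p\ge1/(4s)$.*

*Proof.* Property 2 is immediate in both cases.

*Quantiles.* Let $g_x(o)=|\{i:x_i<o\}|-\lfloor qn\rfloor$, a nondecreasing integer-valued function with $\ell_x=|g_x|$. Replacing an entry changes the count by one on an interval, in a single direction. Adding an entry raises the count by one on a half-line and raises $\lfloor qn\rfloor$ by zero or one. So we can write $\{g_x,g_{x'}\}=\{g,g^+\}$ with $g^+-g\in\{0,1\}$ everywhere.

Now $|g^+|\ge|g|$ on $\{g\ge0\}$ and $|g^+|\le|g|$ on $\{g<0\}$. Thus $\ell_x\le\ell_{x'}$ on one of two complementary half-lines and $\ell_x\ge\ell_{x'}$ on the other. An outcome with $\ell_x(o)<\ell_{x'}(o)$ lies in the first, which therefore contains $(-\infty,o]$ or $[o,\infty)$. This proves property 1. It also shows that the middle of three outcomes violates Definition 3.3, so $s\le2$.

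For property 3, generate $o$ by applying the inverse CDF of $p$ to a uniform $u\in(0,1)$. Then $D_p(o)\ge\min\{u,1-u\}$, which has mean $1/4$.

*General problems.* Property 1 is the definition. For property 3, draw $o_0,\dots,o_{2s}$ independently from $p$. Call $o_i$ *isolated* if some $y\sim y'$ have $\ell_y<\ell_{y'}$ at $o_i$ and $\ell_y>\ell_{y'}$ at all the other draws. The isolated draws form a star, so there are at most $s$ of them. By symmetry, $o_0$ is not isolated with probability at least $1/2$.

Condition on $o_0$ and fix any pair in (5). If $o_0$ is not isolated, one of the other $2s$ draws lies in $\{\ell_y\le\ell_{y'}\}$. A union bound and the infimum over pairs bound the conditional probability of this by $2sD_p(o_0)$. The bound is trivial if there is no pair. Hence $2s\,\mathbb E_pD_p\ge1/2$. ∎

**Lemma A.2.** *Inequality (4) holds for all $x\sim x'$, all priors and all $o$.*

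*Proof.* Use (2). If $\ell_x(o)\ge\ell_{x'}(o)$, then $h(o)\le\varepsilon/2$ and the denominator is at least one, which suffices since the depth is at most one. Otherwise, by property 1, $h\ge\varepsilon/2$ on a set of $p_{x'}$-mass at least $D_{p_{x'}}(o)$. Since $h\ge0$, Jensen's inequality gives $\log\mathbb E_{p_{x'}}e^h\ge\varepsilon D_{p_{x'}}(o)/2$. Finally, $h(o)\le\varepsilon$. ∎

### A.2 Proof of Theorem 3.1

**Privacy.** Let $\theta_t\in\{0,1\}$ be the coins, let $z(\theta)$ be the inputs they give the learner, and let $r_t$ be the part of release $t$ after the opening draw. Write $Q(\boldsymbol\mu\mid z)$ for the probability that the learner outputs $\boldsymbol\mu=(\mu_1,\dots,\mu_T)$ on the fixed input $z$.

For fixed $z$, this is an event about the learner's own randomness, which is independent of all other randomness. The joint law of the predictions, coins and releases is therefore

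$$Q(\boldsymbol\mu\mid z(\theta))\prod_{t=1}^Tp_t(do_t)\,\phi_t(o_t)^{\theta_t}(1-\phi_t(o_t))^{1-\theta_t}\,P_t(dr_t\mid o_t).$$

Here the opening distribution $p_t$, the coin bias $\phi_t$ and the kernel $P_t$ are determined by $(x_t,\mu_t)$.

Consider sequences that differ in round $\tau$, with datasets $x\sim x'$. Fix all variables except $\theta_\tau$, and sum over $\theta_\tau$. Only three factors differ between the two sequences: $p_\tau$, $P_\tau$, and

$$M=\phi Q_x+(1-\phi)Q_\perp\quad\text{versus}\quad M'=\phi'Q_{x'}+(1-\phi')Q_\perp .$$

The subscript on $Q$ is the learner's input in round $\tau$, and $\phi,\phi'$ are the two coin biases at $o_\tau$. If $Q_\perp=0$, then $M=M'=0$, so assume $Q_\perp>0$.

Let $D'=D_{p_{x'}}(o_\tau)$. By property 3, $\phi'\le D'$. The measures $p_x$ and $p_{x'}$ are within a factor $e^{\varepsilon_1}$. By property 2, the depths are within $e^{\varepsilon_1}$ and the expected depths are within $e^{2\varepsilon_1}$. Hence

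$$|\phi-\phi'|\le(e^{3\varepsilon_1}-1)\phi'\le(e^3-1)\varepsilon_1\phi'.$$

With $c=1/50$, refundability gives

$$|Q_x-Q_\perp|\le(e^c-1)Q_\perp,\qquad Q_x-Q_{x'}\le\varepsilon_1(e^c-1)e^cQ_\perp,\qquad M'\ge e^{-c}Q_\perp .$$

Since $M-M'=(\phi-\phi')(Q_x-Q_\perp)+\phi'(Q_x-Q_{x'})$, we obtain

$$\frac M{M'}\le1+e^c(e^c-1)(e^3-1+e^c)\,\varepsilon_1\phi'\le1+\frac{\varepsilon_1\phi'}2\le e^{\varepsilon_1D'/2}.$$

By Lemma A.2 with budget $\varepsilon_1$, the ratio for $p_\tau$ is at most $e^{\varepsilon_1-\varepsilon_1D'/2}$. The ratio for $P_\tau$ is at most $e^{\varepsilon-\varepsilon_1}$. The product of the three ratios is at most $e^\varepsilon$.

**Regret.** Condition on the learner's randomness and on everything before round $t$. The probability that $\theta_t=1$ is then $\mathbb E_{p_t}\phi_t=1/(4s)$. So the coins are i.i.d. and independent of the learner's randomness. Conditional on the coins, the learner therefore runs on a fixed input sequence.

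Let $\Delta_t$ be the loss of $\mu_t$ minus the loss of a fixed comparator in round $t$. It depends only on the learner's randomness and on $\theta_1,\dots,\theta_{t-1}$, so it is independent of $\theta_t$. Thus

$$\mathbb E\sum_t\Delta_t=4s\,\mathbb E\sum_t\theta_t\Delta_t\le4sR.\qquad∎$$

## B Section 4 details

For a vector $v$, write $\mathrm{osc}(v)=\max_jv(j)-\min_jv(j)$. The upper bounds use the following subroutine, which is constructed in Appendix D.

**Lemma B.1.** *For every $\alpha\in(0,1]$ there is an online algorithm that reads $a_1,\dots,a_T\in\mathbb R_{>0}^N$ and outputs a rational probability vector $w_t$ before reading $a_t$, with these properties on fixed sequences:*

1. *If two sequences differ only in round $\tau$, and $\mathrm{osc}(\log a_\tau-\log a'_\tau)\le\Delta$, then their output distributions are within a factor $e^{\alpha\Delta}$.*
2. *$\max_j\sum_t\log a_t(j)-\mathbb E\sum_t\log\langle w_t,a_t\rangle=O(\log^3(NT)\log^2T/\alpha)$.*

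We also use the symmetric smoothing map

$$Sv=\Big(1-\frac1T\Big)v+\frac{\sum_jv(j)}{NT}\mathbf 1,$$

and the fact that $-T\log(1-1/T)\le2$.

### B.1 Proof of Theorem 4.1

Define a learner that runs Lemma B.1 with $\alpha=1/(50\log(NT))$ and predicts $\mu_t=\sum_j(Sw_t)(j)\,\pi_{t,j}$. On a blank input it sets $a_t=\mathbf 1$. On input $x_t$ it sets $a_t=Sv_t$, where $v_t(j)=e^{-U_{x_t}(\pi_{t,j})}$.

Passing to a neighbor changes each entry of $v_t$, and hence of $a_t$, by a factor of at most $e^{\pm\varepsilon_1/2}$. So property 1 applies with $\Delta=\varepsilon_1$. Smoothing ensures $\mathrm{osc}(\log a_t)\le\log(NT)$, so for a blank it applies with $\Delta=\log(NT)$. The learner is therefore refundable.

In a non-blank round, concavity gives

$$e^{-U_{x_t}(\mu_t)}\ge\langle Sw_t,v_t\rangle=\langle w_t,a_t\rangle,$$

while $a_t(j)\ge(1-1/T)v_t(j)$. Blank rounds contribute zero to both sums in property 2. The regret over non-blank rounds is thus at most $2+O(\log^4(NT)\log^2T)$. Apply Theorem 3.1. ∎

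### B.2 Proof of Theorem 4.2

Theorem 4.1 gives the bound in terms of $s$. For the other two, run Lemma B.1 with $\alpha=\min\{1,\gamma+1/\kappa\}$, which we may assume is positive. Feed it $a_t(j)=\Psi_{x_t}(\pi_{t,j})$ in every round and use $\mu_t=\sum_jw_t(j)\pi_{t,j}$. The regret bound follows because $\Psi_x$ is linear.

For privacy, suppose round $\tau$ has datasets $x\sim x'$, and take $h$ from (2). Let $p'_j$ be the output distribution of EM on $x'$ with prior $\pi_{\tau,j}$. Put

$$E_j=\log\mathbb E_{p'_j}e^h=\log\frac{a_\tau(j)}{a'_\tau(j)}+\frac\varepsilon2\in[0,\varepsilon],\qquad\Delta=E_{\max}-E_{\min}\le\varepsilon.$$

If $\kappa<\infty$, the spread condition gives $p'_j\le\kappa p'_k$ for all $j,k$. Since $e^h-1\ge0$,

$$e^{E_j}-1\le\kappa(e^{E_k}-1)\le e^{\kappa E_k}-1,$$

so $\Delta\le\kappa E_{\min}$. In all cases the log-probability of any sequence of weights changes by at most $\alpha\Delta\le\gamma\varepsilon+E_{\min}$.

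Given the weights, the releases are independent, and only round $\tau$ differs. Its distribution on $x'$ is a mixture of the $p'_j$, so by (2) its log-likelihood ratio is at most $\varepsilon-E_{\min}$. The total is at most $(1+\gamma)\varepsilon$. ∎

### B.3 Proof of Theorem 4.3

Let $k=\lfloor M\rfloor-1\ge10^6$ and $L=\lfloor k/10^6\rfloor$, so that $\gamma\le1/k$. Suppose a scheme has overhead $\gamma$ and regret at most $R$ on every sequence. The same bound then holds against each fixed predictor on random sequences.

**The problem.** The outcomes are the candidates $0,\dots,k$, so the star number is at most $k+1\le s$. A ballot approves a set of candidates. The loss of a candidate is the number of ballots that do not approve it, and neighbors differ in one ballot.

We use $2k$ groups of $2C$ voters, with $C$ large enough for all counts below. There is one group for each of the sets $\{0,i\}$ and $\{i\}$, where $1\le i\le k$. Each voter approves either the set of their group or its complement. Suppose $C+u_i$ voters choose $\{0,i\}$ and $C+v_i$ choose $\{i\}$. Then EM weights candidate $i$ in proportion to $\mu(i)e^{\varepsilon y_i}$, where

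$$y_0=\sum_{i=1}^ku_i,\qquad y_i=u_i+v_i\quad(i\ge1).$$

We encode a vector $y\in\mathbb Z^{k+1}$ as a random dataset. Draw $u_1,\dots,u_{k-1}$ independently and uniformly from $\{1,\dots,W\}$, and solve for $u_k$ and $v$. Let $\delta=1/W$, with $W$ so large that $(k+1)\delta\le\varepsilon/k$. There are two one-ballot changes:

- Incrementing $v_i$ turns the encoding of $y$ into the encoding of $y+e_i$.
- Incrementing $u_i$ turns it into a distribution within total variation $\delta$ of the encoding of $y+e_0+e_i$.

**The sequences.** Divide the first $L^2$ rounds into $L$ blocks of length $L$. In later rounds set $y=0$, so that all priors are equally good.

Let $r=\lceil1/\varepsilon\rceil$. In each of the first $L^2$ rounds, draw $y_1,\dots,y_k$ afresh, independently and uniformly from $\{0,r\}$. Call the round *low* if $y_0=0$ and *high* if $y_0=r$. In environment $0$ all rounds are low. In environment $j$, the rounds of block $j$ are high and the others are low.

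Let $\pi^-$ be uniform. Let $\pi^+$ give mass $1/2$ to candidate $0$ and $1/(2k)$ to each other candidate. Predictor $0$ always uses $\pi^-$. Predictor $j\le L$ uses $\pi^+$ on block $j$ and $\pi^-$ elsewhere. The spread is $k\le\kappa$, and we duplicate predictors to reach $N$.

Up to a term independent of $\mu$, the value $-U_x(\mu)$ equals the *gain* $\log(1+\beta\langle\mu,\chi\rangle)$. Here $\chi_i=2y_i/r-1\in\{\pm1\}$ and $\beta=\tanh(r\varepsilon/2)\in[0.46,0.77]$. Define

$$\eta(\mu)=\mu(0)+\|\mu\|_2^2.$$

We have $\mathbb E\langle\mu,\chi\rangle=\mu(0)\chi_0$ and $\mathbb E\langle\mu,\chi\rangle^2=\|\mu\|_2^2$. Also, $z-2z^2\le\log(1+z)\le z-z^2/4$ for $|z|\le0.77$. This gives the following expected gains.

- In a low round, any $\mu$ gains at most $-\eta(\mu)/20$, and $\pi^-$ gains at least $-2/k$.
- In a high round, any $\mu$ gains at most $\mu(0)$. The variable $\langle\pi^+,\chi\rangle$ lies in $[0,1]$ and has mean $1/2$, so by concavity $\pi^+$ gains at least $\frac12\log(1+\beta)\ge1/6$.

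Comparison with predictor $0$ in environment $0$ gives $\sum_{t\le L^2}\mathbb E_0\eta(\mu_t)\le20R+40L^2/k$. So some block $j$ satisfies

$$\Sigma:=\sum_{t\in\text{block }j}\mathbb E_0\eta(\mu_t)\le\frac{20R}L+\frac{40L}k.\tag{7}$$

**A single step reveals little.** Consider two environments that are low before round $t$ and identical except that, in round $t$, one has $y_0=a$ and the other has $y_0=a+1$, where $0\le a<r$. Let $P$ and $P'$ be the laws of all the releases in the two environments. If $y$ is the first environment's vector in round $t$, let $P^i$ be the law obtained by using $y+e_0+e_i$ instead. In all of these, $\mu_t$ has the same law as in environment $0$.

Put $\varepsilon'=(1+\gamma)\varepsilon$. The two one-ballot changes give, for every event $F$ and every $i\ge1$,

$$e^{-\varepsilon'}P'(F)\le P^i(F)\le e^{\varepsilon'}P'(F),\qquad P^i(F)\le e^{\varepsilon'}P(F)+\delta .$$

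Let $F_i$ be the event $o_t=i$, and let $P\wedge P'$ be the pointwise minimum. Splitting $F_i$ according to which of $P,P'$ is smaller gives

$$(P\wedge P')(F_i)\ge e^{-\varepsilon'}P^i(F_i)-\delta\quad(i\ge1),\qquad(P\wedge P')(F_0)\ge e^{-2\varepsilon'}P'(F_0)-\delta .$$

Let $p'$ be the random distribution from which EM samples in round $t$ under $P'$. Then

$$P^i(F_i)=\mathbb E\frac{e^\varepsilon p'(i)}{1+(e^\varepsilon-1)p'(i)}\ge e^\varepsilon\,\mathbb E\big[p'(i)-2\varepsilon p'(i)^2\big].$$

The factor $e^\varepsilon$ cancels all of $e^{-\varepsilon'}$ except $e^{-\gamma\varepsilon}$. All weights $e^{\varepsilon y_i}$ under $P'$ lie in $[1,e^2]$, so $p'\le e^2\mu_t$. Summing over $i$ yields

$$\mathrm{TV}(P,P')\le\gamma\varepsilon+2\varepsilon\,\mathbb E\|p'\|_2^2+4\varepsilon\,\mathbb Ep'(0)+(k+1)\delta\le\varepsilon\Big(\frac2k+110\,\mathbb E_0\eta(\mu_t)\Big).$$

**Conclusion.** Turn environment $0$ into environment $j$ by raising the rounds of block $j$ from last to first, using $r\le2/\varepsilon$ steps for each. The earlier rounds are low at every step. So the laws $P_0,P_j$ of the releases satisfy $\mathrm{TV}(P_0,P_j)\le4L/k+220\Sigma$.

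Candidate $0$ has the largest weight in a high round and the smallest in a low round. For $t$ in block $j$ this gives

$$\mathbb E_j\mu_t(0)\le P_j(o_t=0)\le P_0(o_t=0)+\mathrm{TV}(P_0,P_j)\le4L/k+221\Sigma .$$

Compare with predictor $j$ in environment $j$, and apply (7):

$$R\ge\frac L6-L\Big(\frac{4L}k+221\Sigma\Big)-\frac{2L^2}k\ge\frac L6-4420R-\frac{8846L^2}k .$$

Since $L/k\le10^{-6}$, it follows that $R=\Omega(L)=\Omega(M)$. ∎

### B.4 Proof of Theorem 4.4

The two priors are uniform on $A=(0,1]$ and on $B=(1,2]$. Let $c=e^{\varepsilon/2}-1$, $k=\lceil4c\sqrt T\rceil$ and $\delta=c/k$. Then

$$\min\{c,1/(8\sqrt T)\}\le\delta\le1/(4\sqrt T).$$

Divide each of $A$ and $B$ into $k$ equal cells. In environment $J\in\{A,B\}$, each dataset consists of the two endpoints of an independent uniformly random cell $I\subset J$. The gap is zero on $I$ and one elsewhere. Up to a constant, $-U_x(\mu)=\log(1+c\mu(I))$. The correct prior gains $\log(1+\delta)$ per round, and the scheme gains at most $\delta\,\mathbb E_J\mu_t(J)$.

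Given the past releases and the scheme's randomness, the density of $o_t$ with respect to $\mu_t$ is

$$\mathbb E_I\frac{1+c\mathbf 1_I(o)}{1+c\mu_t(I)}\in[1-\delta,1+\delta]$$

in both environments. The KL divergence per round is at most the $\chi^2$ divergence, which is at most $4\delta^2/(1-\delta)\le8\delta^2$.

By the chain rule and Pinsker's inequality, the scheme's views in the two environments are within total variation $1/2$. Hence $\mathbb E_A\mu_t(A)+\mathbb E_B\mu_t(B)\le3/2$ for all $t$. The regret averaged over the two environments is at least $T(\log(1+\delta)-3\delta/4)\ge T\delta/8$. ∎

## C Section 5 details

*Proof of Theorem 5.1.* Mix tuples of priors coordinatewise. Each integral in (6) is positive and linear in the prediction, and $(z_i)\mapsto(\sum_i1/z_i)^{-1}$ is concave. So $e^{-U_x}$ is concave.

Between neighbors, the $i$th integral changes by a factor of at most $e^{\pm\varepsilon_i/2}$. The opening budget $\varepsilon_1$ is the largest, so $|U_x-U_{x'}|\le\varepsilon_1/2$. Theorem 4.1 applies with $s=2$.

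Integrating the tail bound (6) gives $\mathbb E[\mathrm{Gap}_{\max,t}\mid\mu_t]\le C_m(U_{x_t}(\mu_t)+1)/\varepsilon$. For one quantile, use (1). ∎

*Proof of Corollary 5.1.* If $\hat\mu^{(i)}\ge e^{-2/T}\mu^{(i)}$ for all $i$, then $U_x(\hat\mu)\le U_x(\mu)+2/T$ for every $x$. It suffices to apply Theorem 5.1 to a finite class that dominates the given class in this sense.

For histograms, use the probability vectors whose entries are multiples of $1/(dT)$. Rounding $(1-1/T)w$ up to such multiples gives total mass at most one, and the remainder can be placed anywhere. So $\log N=O(md\log(dT))$.

The standard Laplace and Cauchy densities are nonincreasing in $|o|$ and have $1$-Lipschitz logarithms. Round each coordinate of $w_i$ to within $\sigma_{\min}/(dT)$, then round $\sigma_i$ up by a factor of at most $e^{1/T}$. Each step multiplies the density by at least $e^{-1/T}$ everywhere. So $\log N=O(md\log(2+dT(B+\sigma_{\max})/\sigma_{\min}))$. ∎

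*Proof of Corollary 5.2.* Run projected online gradient descent, using the zero subgradient on blank rounds. In every round add independent Laplace noise of scale $100G/\varepsilon_1$ to each coordinate. Given the earlier noisy subgradients, changing one input changes one subgradient by at most $2G$ in $\ell_1$. The learner is therefore $(\varepsilon_1/50)$-DP, and so it is refundable.

The noisy subgradients are unbiased and have second moment $V=O(dG^2/\varepsilon_1^2)$. With step size $B/\sqrt{VT}$, the expected regret is at most $B\sqrt{VT}$ (Zinkevich, 2003). Rounding the outputs to a $(B/T)$-net of $\Theta$ adds at most $BG$. Apply Theorem 3.1 with $s=2$. ∎

## D Additional proofs for online learning

We prove Lemma B.1. The algorithm is a stack of stages. Each stage receives the weights of the previous one and removes a constant fraction of their regret. Set

$$\nu=\lceil\log_2N\rceil+2,\quad K=\lceil\nu\log_2T\rceil+2,\quad L=\lceil128\log T\rceil,\quad\Lambda=\log(3K(NT+1)),$$

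$$H_k=2^{k/\nu}\cdot1152\nu^2L\Lambda/\alpha\quad(k\ge0),\qquad u_k=(H_k-H_{k-1})/24\quad(k\ge1).$$

The $u_k$ increase geometrically. Since $1-2^{-1/\nu}\ge1/(2\nu)$,

$$u_1\ge\frac{24\nu L\Lambda}\alpha\ge\log(NT),\qquad\sum_{k\ge1}\frac1{u_k}\le\frac{2\nu}{u_1}\le\frac\alpha{12L\Lambda}.\tag{8}$$

### D.1 One stage

Before each round, a stage receives a baseline probability vector $b_t$ with entries at least $1/(NT)$. Define

$$G_t(j)=\sum_{t'\le t}\log\frac{a_{t'}(j)}{\langle b_{t'},a_{t'}\rangle},\qquad R=\max_jG_T(j).$$

Thus $R$ is the regret of the baseline. In one round, $G_t(j)$ rises by at most $\log(NT)\le u_1$.

**Searches.** Draw independent $\xi_1,\dots,\xi_N\ge1$ with $\Pr\{\xi_j>z\}=z^{-\nu}$. Define the queries

$$q_k(t,j)=G_t(j)-H_k/\xi_j .$$

Run searches $k=1,\dots,K$ one after another, with $\tau_0=0$. Search $k$ draws a threshold from the Laplace distribution of scale $u_k/(2\Lambda)$. It examines the pairs $(t,j)$ with $t>\tau_{k-1}$ in lexicographic order, adding fresh noise of the same scale to each query. It stops at the first pair $(\tau_k,j_k)$ whose noisy query reaches the threshold. Put $\tau_k=\infty$ if the search never starts or never stops, and put $\tau_{K+1}=\infty$.

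**Weights.** Until round $\tau_1$, inclusive, set $\tilde w_t=b_t$. *Period* $k$ consists of the rounds $\tau_k<t\le\min\{\tau_{k+1},T\}$. During it, track

$$X_t=G_t(j_k)-G_{\tau_k}(j_k)$$

with a fresh binary tree counter (Dwork et al., 2010; Chan et al., 2011). That is, with $h=\lceil\log_2T\rceil+1$, add Laplace noise of scale $2Lh/\alpha$ to the sum of the increments over each dyadic interval. Each increment enters at most $h$ sums, and each prefix is assembled from at most $h$ sums.

Pad each estimate with fresh noise so that it contains exactly $h$ Laplace variables. The estimate used in round $t$ is then $Y_t=X_{t-1}+Z_t$, where all $Z_t$ have the same law. Set

$$\tilde w_t=\frac{b_t+e^{Y_t}e_{j_k}}{1+e^{Y_t}},$$

where $e_j$ is the $j$th basis vector. The stage outputs $S\tilde w_t$, which is again a valid baseline.

**Lemma D.1.** *For a fixed baseline sequence, a stage satisfies property 1 of Lemma B.1 with $\alpha/L$ in place of $\alpha$.*

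*Proof.* The ratio $\langle b_\tau,a_\tau\rangle/\langle b_\tau,a'_\tau\rangle$ lies between the smallest and largest of the ratios $a_\tau(j)/a'_\tau(j)$. So the increment of each $G(j)$ in round $\tau$ changes by at most $\Delta$, and no other increment changes.

A sparse vector search with sensitivity $\Delta$, and with threshold and query noise both of scale $b$, has privacy loss at most $\Delta/b+2\Delta/b$ (Lyu et al., 2017). By (8), all the searches together cost at most $6\Lambda\Delta\sum_k1/u_k\le\alpha\Delta/(2L)$.

Given their results, round $\tau$ affects at most $h$ noisy sums, which cost at most $\alpha\Delta/(2L)$. The weights are a post-processing of these quantities. ∎

**Lemma D.2.** *Let $c_0=\log2+2Lh^2/\alpha$. For fixed inputs and a fixed baseline sequence,*

$$\mathbb E\sum_t\log\frac{\langle\tilde w_t,a_t\rangle}{\langle b_t,a_t\rangle}\ge\frac{R-H_1}{128}-Kc_0 .$$

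*Proof.* Let $V_k$ be the value of $X$ at the end of period $k$, or zero if there is no such period.

*Step 1: a period gains about $V_k^+$.* Condition on the searches. The summand in a round $t$ of period $k$ equals

$$\log(1+e^{X_t+Z_t})-\log(1+e^{X_{t-1}+Z_t}).$$

Let $F(z)=\mathbb E\log(1+e^{z+Z_t})$, which does not depend on $t$. The expectations telescope to $F(V_k)-F(0)$. Jensen's inequality gives $F(z)\ge\max\{z,0\}$, and $F(0)\le\log2+\mathbb E|Z_t|\le c_0$. It remains to show that

$$\sum_k\mathbb EV_k^+\ge(R-H_1)/128.\tag{9}$$

This is trivial if $R<H_0$. Otherwise fix any $k\ge1$ with $H_{k-1}\le R$. Since $R\le T\log(NT)\le TH_0$, we have $k+1\le K$.

*Step 2: one predictor often crosses several levels alone.* Let $B_j$ be the event that $\max_i\xi_i\le4$ and some time $t^*$ satisfies

$$G_{t^*}(j)\ge H_{k+2}/\xi_j,\qquad G_t(i)\le H_{k-1}/\xi_i+u_1\quad\text{for all }i\ne j,\ t\le t^*.$$

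The events $B_j$ are disjoint. If two of them held, the predictor $j$ with the earlier time would satisfy $(H_{k+2}-H_{k-1})/\xi_j\le u_1$, whereas the left side is at least $6u_1$.

Let $A_j$ be the event that $\max_i\xi_i\le2$ and $j$ is the first predictor to reach $\xi_jG_t(j)\ge H_{k-1}$, with ties broken by index. Some predictor reaches this level, because $R\ge H_{k-1}$. Hence $\sum_j\Pr(A_j)\ge1-N2^{-\nu}\ge3/4$.

Multiplying $\xi_j$ by $2^{3/\nu}\le2$ maps $A_j$ into $B_j$. To see this, take $t^*$ to be the first crossing time in $A_j$, and recall that the other predictors rise by at most $u_1$ in round $t^*$. By the law of $\xi_j$, the image has probability $\Pr(A_j)/8$. Therefore $\Pr(\bigcup_jB_j)\ge3/32$.

*Step 3: the searches catch that predictor.* Draw all the noise variables of the searches in advance; there are at most $K(NT+1)$. With probability at least $2/3$, independently of $\xi$, every variable of every search $l$ has magnitude below $u_l/2$. Assume this event and some $B_j$, which together have probability at least $1/16$. Search $l$ then passes over only queries below $u_l$, and stops only at a query above $-u_l$.

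We claim that for all $l\le K$, all $i$, and $0\le t\le T$,

$$q_l(t,i)<u_l\ \text{ if }t<\tau_l,\qquad q_l(t,i)<2u_l\ \text{ if }t\le\tau_l .\tag{10}$$

The second inequality follows from the first and the bound on one-round rises. For $\tau_{l-1}<t<\tau_l$, the first holds because search $l$ passed over the query. For $t\le\tau_{l-1}$ and $l\ge2$, induction on $l$ gives

$$q_l(t,i)=q_{l-1}(t,i)-24u_l/\xi_i<2u_{l-1}-6u_l<0.$$

The remaining case is $q_1(0,i)<0$. This proves (10).

On $B_j$ we have $q_{k+1}(t^*,j)\ge6u_{k+2}$, so (10) gives $\tau_k<\tau_{k+1}\le t^*$. For $i\ne j$, $t\le t^*$ and $l\in\{k,k+1\}$, we have $q_l(t,i)\le u_1-6u_l<-u_l$. Thus $j_k=j_{k+1}=j$, and

$$V_k=q_{k+1}(\tau_{k+1},j)-q_k(\tau_k,j)+\frac{24u_{k+1}}{\xi_j}\ge-u_{k+1}-2u_k+6u_{k+1}\ge\frac{H_{k+1}-H_k}8 .$$

Consequently $\mathbb EV_k^+\ge(H_{k+1}-H_k)/128$. Summing over all $k\ge1$ with $H_{k-1}\le R$ proves (9). ∎

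### D.2 Proof of Lemma B.1

Stack $L$ stages with independent randomness, starting from the uniform baseline. In each round they are evaluated in order, so the algorithm is online. Round the final weights $w$ to a rational probability vector that is at least $(1-1/T)w$ in every coordinate, which adds at most $2$ to the regret. Property 1 follows from Lemma D.1 by composition.

Let $R_i$ be the regret of the weights output by stage $i$, so that $R_0\le T\log N$. No stage influences the earlier ones. We may therefore condition on the earlier stages and apply Lemma D.2. Smoothing costs at most $2$, so

$$\mathbb ER_{i+1}\le\Big(1-\frac1{128}\Big)\mathbb ER_i+\frac{H_1}{128}+Kc_0+2 .$$

Since $(1-1/128)^L\le1/T$,

$$\mathbb ER_L\le\log N+H_1+128(Kc_0+2)=O\big(\log^3(NT)\log^2T/\alpha\big).\qquad∎$$
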